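\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,xcolor}
\usepackage[colorlinks=true,linkcolor=blue!45!black,citecolor=blue!45!black]{hyperref}
\setlist{itemsep=3pt,topsep=5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\LP}{\textsf{LineProbe}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\polylog}{polylog}

\title{Tight Bounds for Continual Differential Privacy\\ with Approximate Retroactivity}
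\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen et al.~(2026) constructed a scalar function whose error under continual
differential privacy is polylogarithmic in the horizon $T$, but becomes
$\Omega(T^{1/18})$ once the algorithm must also be approximately
\emph{retroactive}, that is, must answer almost as if deleted records had never
existed. We improve this separation to $\widetilde\Omega(T^{1/3})$ and show that
the exponent $1/3$ is optimal.

We also determine how much is gained by relaxing retroactivity further. Suppose
that it is imposed only on $w$ consecutive answers at a time, and only up to a
factor $e^\rho$ with $\rho\ge1$. Then the worst-case increase in error is by a
factor of $1+(w/\rho)^{1/3}$, up to $\polylog(T)$ factors. This remains true when
the algorithm has $T/\polylog(T)$ steps in which to comply with a deletion.
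\end{abstract}

\section{Introduction}

An algorithm that publishes statistics about a changing database may owe its users
two guarantees. The first is differential privacy (DP) under continual
observation~\cite{DNPR10,CSS11}: the published sequence should reveal little about
any one update. The second comes from machine unlearning~\cite{CY15}: once records
are deleted, however many, later answers should not reflect them. Kaplan et
al.~\cite{KKMNS26} formalized the second guarantee as \emph{retroactivity},
following~\cite{DIL07}, and asked whether adding it to privacy costs any accuracy.

Two general results on this question are known. If only one answer at a time must
be approximately independent of the deleted records, then the cost is
negligible~\cite{KKMNS26}. If all future answers must be so jointly, then the cost
can be polynomial: Cohen et al.~\cite{CDK+26} gave a function with continual-DP
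error $\polylog(T)$ for which private and approximately retroactive algorithms have
error $\Omega(T^{1/18})$. These results leave open the right exponent, as well as
the cost of any requirement between the two.

We settle both questions up to polylogarithmic factors. Under the privacy and
retroactivity parameters of~\cite{CDK+26}, the right exponent is $1/3$. In between,
the cost grows as the cube root of the number of answers that are compared jointly.

\subsection{The Model}
\label{sec:model}

We work in the model of~\cite{CDK+26}. A stream $\mathbf u$ consists of $T$
operations on a database that starts empty, where $T$ is public. An operation
inserts a record, requests a deletion, or is a no-op. A deletion request names a
record and its insertion time, and is ignored unless that occurrence is present.
The database $D_t(\mathbf u)$ consists of the pairs (record, insertion time)
present after step $t$. Two streams are \emph{neighbors} if one results from the
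other by turning one operation into a no-op. Algorithms are online and output a
real number $A_t$ after step $t$.

We write $P\approx_{a,b}P'$ if $P(E)\le e^aP'(E)+b$ and $P'(E)\le e^aP(E)+b$ for
all events $E$. Logarithms are in base two, and $\widetilde O,\widetilde\Omega$
hide powers of $\log T$.

\begin{definition}[Privacy and accuracy]
An algorithm $A$ is \emph{continually $(\eps,\delta)$-DP} if
$A_{1:T}(\mathbf u)\approx_{\eps,\delta}A_{1:T}(\mathbf u')$ for all neighbors
$\mathbf u,\mathbf u'$. It is \emph{$(\alpha,\beta)$-accurate} for $F$ if
$\Prb[\max_t|A_t-F(D_t)|>\alpha]\le\beta$ on every fixed stream.
\end{definition}

\begin{definition}[Retroactivity with a window and a delay]
Streams $\mathbf u,\mathbf u'$ \emph{coalesce} at $t_0$ if they have the same
database at every time from $t_0$ on. An algorithm $A$ is
\emph{$(\rho,\eta)$-retroactive with window $w$ and delay $\tau$} if, for all such
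streams and all $t_0+\tau\le t\le t'\le T$ with $t'-t<w$,
\[
 A_{t:t'}(\mathbf u)\approx_{\rho,\eta}A_{t:t'}(\mathbf u').
\]
\end{definition}

With $\tau=0$, the case $w=T$ is the $(\rho,\eta)$-retroactivity of~\cite{CDK+26},
and the case $w=1$ is the marginal approximate retroactivity of~\cite{KKMNS26}.

\subsection{Our Results}

In Section~\ref{sec:positive} we define a scalar function called \LP. It depends on
$T$, but not on $\rho$, $w$ or $\tau$.

\begin{theorem}[Positive result, informal]
\LP\ can be approximated under continual DP with error $\polylog(T)$ at all times.
\end{theorem}

\begin{theorem}[Negative result, informal]
\label{intro:negative}
Let $\rho\ge1$ and $\rho\polylog(T)\le w\le T$. A continually-DP algorithm for \LP\
that is $(\rho,0.1)$-retroactive with window $w$ has error
$\widetilde\Omega((w/\rho)^{1/3})$, even if it is allowed delay $T/\polylog(T)$.
\end{theorem}

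\begin{theorem}[Matching transformation, informal]
\label{intro:compiler}
Let $\rho\ge1$. A continually-DP algorithm with error $\alpha$ for any scalar
function can be made $(\rho,1/T)$-retroactive with window $w$ and no delay, with
the same privacy and error $\widetilde O(\alpha(1+(w/\rho)^{1/3}))$.
\end{theorem}

Taking $w=T$ and $\rho=1$ replaces the bound $\Omega(T^{1/18})$
of~\cite[Theorem~3.1]{CDK+26} by $\widetilde\Omega(T^{1/3})$, under weaker
hypotheses on the algorithm. By Theorem~\ref{intro:compiler}, no function gives a
larger exponent. The separation stays polynomial even for $\rho=T^{0.99}$.

Our construction is information-theoretic: its records are very long, and we make
no claim about running time. It also reads the insertion times, which are part of
the database in the models of~\cite{KKMNS26,CDK+26}. The function of~\cite{CDK+26}
has short records and ignores insertion times. For functions of that kind we obtain
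only the exponent $1/8$ (Remark~\ref{rem:simple}). Finally, our lower bound for
$\rho=1$ also applies to every $\rho<1$, but we claim tightness only for $\rho\ge1$.

\subsection{Technical overview}

The lower bound of~\cite{CDK+26}, like the attack of Dwork, Naor, and
Vadhan~\cite{DNV12} that it extends, hides a few records among many. Past queries
identify these records, so an algorithm that remembers the past can protect them.
A retroactive algorithm cannot, and leaks a little about them in each block of
queries. The leak per block is polynomially small, so the attack needs polynomially
many blocks. We make each block leak so much that $\polylog(T)$ blocks suffice.

To this end we build a function $\Phi$ on words, with $\widetilde O(M^2)$ output
coordinates, whose privacy cost cannot be lowered much by giving up accuracy. It
can be released with error $1$ at privacy level $\eps\approx1/\log T$. Yet any
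release with error $M/1000$ distinguishes between certain codewords that differ in
only $c=\polylog(T)$ positions.

\paragraph{Positive result.}
The data records fill $c$ affine planes, and time is divided into
$K=\polylog(T)$ phases. In phase $j$, a header selects a line of slope $j$ in each
plane, and queries ask for coordinates of $\Phi$ on the word written along these
lines. Lines of different slopes meet only once. A stateful algorithm can therefore
skip all records read in earlier phases, at a cost of $O(cK)$ in error, and each
record pays for privacy in just one phase.

Most of the work lies in defining $\Phi$ away from the codewords so that it can be
tracked while records are deleted. The codewords are the vertices of a graph of
large girth, and a damaged word is explained by a subtree of this graph. We choose
the subtree by maximizing a supermodular objective. As a result, the influence of
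one record changes monotonically under deletions, which makes the binary-tree
mechanism applicable.

\paragraph{Negative result.}
In each plane we choose all the lines through one hidden point. One phase alone
says nothing about where this point is. Hence a retroactive algorithm must reveal,
in every phase, which of two adjacent codewords the $c$ hidden records spell. A
fingerprinting argument shows that doing so $K$ times violates privacy. A phase
takes $\widetilde O(M^3)$ steps, since each of its queries takes $O(M)$ steps. To
overcome the factor $e^\rho$ we run $\widetilde O(\rho)$ independent copies, and so
the attack fits in a window of length $\widetilde O(\rho M^3)$.

\subsection{Additional Related Works}

We take from~\cite{CDK+26} the device of posing a query by inserting and deleting
copies of it, and the use of independent groups of hidden records. Our
fingerprinting step uses the staircase code of Boneh and Shaw~\cite{BS98}; see
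\cite{Ull13,BUV14} for such codes in privacy lower bounds. Jain et
al.~\cite{JRSS23} proved a gap of $T^{1/3}$, up to logarithmic factors, between
batch and continual DP. Our transformation combines their periodic recomputation
with added noise, and extends the transformation of~\cite{KKMNS26} for $w=1$.

Our graph is inspired by coarse geometry. Regular graphs of large girth and degree
at least three fail Property~A~\cite{Wil11}, while their $\mathbb Z/2$-homology
covers embed coarsely in Hamming space~\cite{AGS12}. Osajda~\cite{Osa20} labeled
such graphs using the local lemma. The extension of $\Phi$ follows the use of
Lipschitz extensions in privacy~\cite{BBDS13,KNRS13}, with scales glued in the
manner of Whitney. Its analysis uses Topkis's lattice argument~\cite{Top78} and the
difference-sequence method~\cite{SLM+18,FHO21}.

\section{A Positive Result for Continual-DP}
\label{sec:positive}

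This section defines \LP\ and proves the following theorem.

\begin{theorem}[Privacy alone]
\label{thm:positive}
For all sufficiently large $T$, \LP\ has a continually $(1/\log T,T^{-100})$-DP
algorithm that is $(O(\log^{35}T),T^{-100})$-accurate.
\end{theorem}

Throughout the paper $T$ is sufficiently large, and
\[
 \ell=\lceil\log T\rceil,\qquad c=600\ell^7,\qquad K=c^4,\qquad
 P=\lfloor T/(K+1)\rfloor.
\]
We have not optimized the powers of $\ell$.

Given a prime $p$ and a finite abelian group $U$, a \emph{word} is an array with
entries in $U\cup\{\bot\}$ and positions $(h,a)\in[c]\times\F_p$. We call $h$ the
\emph{row}. To \emph{erase} a position is to set it to $\bot$. An \emph{erasure
sequence} is a list of at most $T$ words in which the first is arbitrary and each
later one is obtained from its predecessor by zero or more erasures. Two erasure
sequences are neighbors if one results from the other by erasing one fixed position
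in all words from some time on. The next lemma is proved in
Appendices~\ref{app:graph} and~\ref{app:track}.

\begin{lemma}[A trackable code]
\label{lem:code}
For every integer $M$ with $K\le M\le T^{1/3}$ there are an integer
$g\le2\ell M^2$, a prime $p$ with $K<p=O(M)$, a finite abelian group $U$, a finite
$g$-regular graph $G$ with a codeword $\pi(v)\in U^{[c]\times\F_p}$ for each vertex
$v$, and a map $\Phi$ from words to $\R^{2g}$, with the following properties.
\begin{enumerate}
\item \emph{Locality.} The codewords of adjacent vertices differ in exactly one
position of each row. Also, $\Phi(\pi(v))\in[0,M]^{2g}$ for every $v$.
\item \emph{Tracing.} There is a real score $\Pi(y,v)$, defined for $y\in\R^{2g}$,
such that for every vertex $v$:
\begin{enumerate}
\item If $Y$ is random and $\Prb[|Y_k-\Phi_k(\pi(v))|\le M/1000]\ge0.99$ for each
$k$, then $\Prb[\Pi(Y,v)<1/4]\le0.08$.
\item If $\Pi(y,v)\ge1/4$, then at most a $4/\ell$ fraction of the neighbors $v'$
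of $v$ satisfy $\Pi(y,v')\ge\Pi(y,v)$.
\end{enumerate}
\item \emph{Tracking.} There is an online $(1/\ell,T^{-102})$-DP mechanism
$\mathsf{Track}$ on erasure sequences $(x_t)$ that, with probability at least
$1-T^{-102}$, estimates every $\Phi(x_t)$ with $\ell_\infty$ error at most $1$.
\end{enumerate}
\end{lemma}

\paragraph{The function.}
For $j=0,\ldots,K$, \emph{phase $j$} consists of the times $jP+1,\ldots,(j+1)P$.
A \emph{tag} is a pair of integers $(M,\nu)$ with $M\ge K$, $\nu\ge1$ and
$20\ell\nu M^3\le P$. There are fewer than $T$ tags. The \emph{block} of this tag
in phase $j$ consists of the $10\ell M^3$ steps that follow time
$jP+\lfloor P/2\rfloor+10\ell(\nu-1)M^3$, and it lies within the phase.

Every record carries a tag. Fix a tag, and take the objects of
Lemma~\ref{lem:code} for its value of $M$. The records with this tag are of three
kinds.
\begin{itemize}
\item A \emph{data record} is a vector in $U^K$. We identify the first
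$cp^2\le10\ell M^3$ steps of the block in phase $0$ with the \emph{cells}
$(h,y)\in[c]\times\F_p^2$. If a data record inserted at step $(h,y)$ is present, we
denote it by $(X_1(h,y),\ldots,X_K(h,y))$. Otherwise the cell is empty.
\item A \emph{header} is a pair $H=(q,\mu)$, with base points $q\in(\F_p^2)^c$ and
a pad $\mu\in U^{[c]\times\F_p}$. For $j\in[K]$, let $\#(j,H)$ count the present
copies of $H$ that were inserted in the first $3M$ steps of the block in phase $j$.
\item An \emph{index} is a number $k\in[2g]$. Let $\#(k)$ count its present copies.
\end{itemize}
A header selects a word along lines of slope $j$, namely
\[
 x^{j,H}_{h,a}=X_j\bigl(h,\;q_h+a\cdot(1,j)\bigr)+\mu_{h,a},
\]
where the entry is $\bot$ if the cell is empty. Writing $(z)_+=\max\{z,0\}$, the
\LP\ function is
\[
 \boxed{F(D)=\max_{(M,\nu)}\ \max_{j,H,k}\
 \Bigl(\min\bigl\{\#(j,H)-2M,\ \#(k),\ \Phi_k(x^{j,H})\bigr\}\Bigr)_+.}
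\]

We need an elementary observation and a standard primitive.

\begin{observation}
\label{obs:sens}
Suppose $Y\approx_{1,0.1}Y'$. If each of $\|Y-y\|_\infty\le\alpha$ and
$\|Y'-y'\|_\infty\le\alpha$ holds with probability at least $0.9$, then
$\|y-y'\|_\infty\le2\alpha$.
\end{observation}

\begin{proof}
$Y'$ is within $\alpha$ of $y$ with probability at least $0.8/e>0.1$. Hence some
point is within $\alpha$ of both $y$ and $y'$.
\end{proof}

Applied to $\mathsf{Track}$ on sequences of length one, this shows that one erasure
changes each coordinate of $\Phi$ by at most $2$.

\begin{lemma}[Sparse histograms~{\cite[Section~4]{KKMNS26}}; see
{\cite[Lemma~2.4]{CDK+26}}]
\label{lem:hist}
Let $0<\eps\le1$ and $0<\delta,\beta<1$. For streams over any finite universe, there
is a continually $(\eps,\delta)$-DP mechanism that estimates all current
multiplicities. It always reports $0$ for absent values. With probability at least
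$1-\beta$, all its estimates have error
$O(\eps^{-1}\log^2(2T)\log(2T/(\delta\beta)))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
We run the following procedure independently for each tag, treating operations on
other tags as no-ops, and release the largest of the results.
\begin{enumerate}
\item Maintain estimates $\widehat\#(j,H)$ and $\widehat\#(k)$ using
Lemma~\ref{lem:hist}, with $\eps=1/\ell$ and $\delta=\beta=T^{-102}$.
\item For each $j\in[K]$, wait until some header has $\widehat\#(j,H)>2M$. Call it
$H_j$, breaking ties in a public order. Allocate to $j$ every cell read by
$x^{j,H_j}$ that has not been allocated before.
\item From then on, run a copy of $\mathsf{Track}$ on the current word $x^{j,H_j}$,
after erasing the positions whose cells were not allocated to $j$. Denote its
output by $\widehat\Phi^j$.
\item Return the maximum of
$(\min\{\widehat\#(j,H_j)-2M,\ \widehat\#(k),\ \widehat\Phi^j_k\})_+$ over all $k$
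and all $j$ whose tracker has started. Return $0$ if none has.
\end{enumerate}
Absent values have estimate $0$, so trackers start after phase $0$. From then on
cells can only be emptied, so each tracker receives an erasure sequence.

\paragraph{Privacy.}
The changed operation concerns one tag. If it concerns a header or an index, then
the cells evolve identically in both streams, and the output is the same
postprocessing of the histogram. If it concerns a data record, then the histogram
has the same input in both streams. Condition on its transcript, which fixes the
allocation and the starting times. The streams differ in at most one cell, which is
emptied earlier, or never filled, in one of them. So at most one tracker is
affected, and it receives neighboring erasure sequences. In both cases the outputs
are $(1/\ell,T^{-102})$-close.

\paragraph{Utility.}
With probability at least $1-T(K+1)T^{-102}\ge1-T^{-100}$, all trackers have error
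at most $1$ and all counts have error at most some $\Delta=O(\ell^4)$. Assume this,
and consider a term $(j,H,k)$ in the definition of $F$.

If tracker $j$ has not started, then $\#(j,H)\le2M+\Delta$, so the term is at most
$\Delta$. If it has started and $H\ne H_j$, then more than $2M-\Delta$ of the $3M$
available steps were used to insert $H_j$. Thus $\#(j,H)\le M+\Delta$ and the term
is $0$. Finally, suppose $H=H_j$. Since $K<p$, lines from different phases have
different slopes, and so they share one cell in each plane. The algorithm therefore
erased at most $cK$ extra positions, and it estimates the term within
$\Delta+2cK+1=O(\ell^{35})$.
\end{proof}

\section{A Negative Result for Continual-DP and Retroactivity}
\label{sec:negative}

We now state and prove the formal version of Theorem~\ref{intro:negative}.

\begin{theorem}[Privacy with retroactivity]
\label{thm:negative}
Fix a constant $\eps\ge0$ and let $T$ be sufficiently large. Let $\rho\ge1$ and
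$\rho\log^{125}T\le w\le T$. Suppose $A$ is continually $(\eps,\log^{-15}T)$-DP and
is $(\rho,0.1)$-retroactive with window $w$ and delay $T/\log^{29}T$. Suppose that
at each time of each fixed stream, $A$ approximates \LP\ within $\Delta$ with
probability at least $0.99$. Then
\[
 \Delta=\Omega\bigl((w/\rho)^{1/3}/\log^{12}T\bigr).
\]
\end{theorem}

\begin{proof}
Put $m=\lceil60\rho\rceil$ and $n=(c+1)m$. Let $M$ be the largest integer with
$20\ell nM^3\le\min\{w,P\}$. Since $n=O(\rho\ell^7)$ and $P=\Omega(w/\ell^{28})$, we
have $M=\Omega((w/\rho)^{1/3}/\ell^{12})$, and in particular $M\ge K$. Thus
$(M,1),\ldots,(M,n)$ are tags, which we call \emph{copies}. Assume for
contradiction that $\Delta\le M/1000$.

\paragraph{The stream.}
Each copy is given a matrix $b\in\{0,1\}^{c\times K}$ and makes the following
choices, independently of the other copies. We omit the copy from the notation.
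\begin{enumerate}
\item For each row $h$, choose a uniform \emph{hidden point} $\xi_h\in\F_p^2$. For
each $j\in[K]$ and each cell $(h,y)$, choose a uniform $Z_j(h,y)\in U$.
\item For each $j\in[K]$, choose a uniform directed edge $(v_j^0,v_j^1)$ of $G$. Let
$(h,\lambda_{hj})$ be the position of row $h$ at which its two codewords differ.
\item Define the header $H_j=(q^j,\mu^j)$ by
\[
 q^j_h=\xi_h-\lambda_{hj}\cdot(1,j),\qquad
 \mu^j_{h,a}=\pi(v_j^0)_{h,a}-Z_j\bigl(h,\,q^j_h+a\cdot(1,j)\bigr).
\]
\item Let the data be $X=Z$, except that
\[
 X_j(h,\xi_h)=Z_j(h,\xi_h)+b_{hj}\bigl(\pi(v_j^1)-\pi(v_j^0)\bigr)_{h,\lambda_{hj}}.
\]
\end{enumerate}
In phase $0$ the copy fills its cells with $X$. In its block in phase $j\ge1$, it
first inserts $H_j$ a total of $3M$ times. Then, for each $k\in[2g]$, it inserts the
index $k$ a total of $M$ times, records the answer $Y_{jk}$ of $A$, and deletes
these $M$ records. Finally it deletes the headers. This takes
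$6M+4gM\le10\ell M^3$ steps. All remaining steps are no-ops. From the vector
$Y_j=(Y_{jk})_k$ we decode the bit
\[
 \widehat b_j=\one\{\Pi(Y_j,v_j^1)>\Pi(Y_j,v_j^0)\}.
\]

\paragraph{Using accuracy.}
Fix the matrices and a phase $j\ge1$. Call a copy \emph{unanimous} if column $j$ of
its matrix is constant, and let $N_j$ be the number of unanimous copies. If the
constant is $i$, write $v=v_j^i$ and $v'=v_j^{1-i}$. Then $x^{j,H_j}=\pi(v)$, so the
value of $F$ when $Y_{jk}$ is recorded is $\Phi_k(\pi(v))$.

If the copy is decoded incorrectly, meaning $\widehat b_j\ne i$, then either
$\Pi(Y_j,v)<1/4$ or
\begin{equation}
 \Pi(Y_j,v')\ge\Pi(Y_j,v)\ge1/4.
 \label{eq:misled}
\end{equation}
The first event has probability at most $0.08$, by the tracing property. Let $Q$ be
the number of unanimous copies that satisfy~\eqref{eq:misled}.

\paragraph{Using retroactivity.}
Consider the reference stream in which phases $1,\ldots,j-1$ are replaced by
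no-ops. Through the end of phase $j$, the algorithm then sees only the data $X$ and
the header $H_j$ of each copy.

Within one copy, $X$ is uniform given the hidden points and the edges, and $q^j$ is
uniform given the edges. So $(X,q^j)$ is independent of $(v_j^0,v_j^1)$. In a
unanimous copy, the equation $x^{j,H_j}=\pi(v)$ determines $\mu^j$ from $(X,q^j,v)$.
Now condition on everything the algorithm has seen, on its coins, and on the vertex
$v$ of every unanimous copy. The answers are then fixed, while the vertices $v'$
are independent uniform neighbors of the vertices $v$. By the tracing property,
$\E e^{Q}\le(1+4e/\ell)^{N_j}\le e^{11N_j/\ell}$. Thus, on the reference stream,
\[
 \Prb[Q\ge\rho+5+11N_j/\ell]\le e^{-\rho-5}.
\]

For every outcome of the random choices, the real and reference streams coalesce at
time $jP$. The answers recorded in phase $j$ come at least
$P/2\ge T/\log^{29}T$ steps later, and they lie within $10\ell nM^3\le w$
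consecutive steps. By retroactivity, the same event has probability at most
$e^{-5}+0.1<0.11$ on the real stream. As $Q\le N_j$, we get
$\E Q\le\rho+5+0.12N_j$ there. Altogether,
\begin{equation}
 \E[\text{number of unanimous copies decoded incorrectly in phase }j]
 \le0.2N_j+\rho+5.
 \label{eq:wrong}
\end{equation}

\paragraph{Using privacy.}
We now choose the matrices at random. For each copy and each $j$, independently
draw $r_j$ uniformly from $\{0,\ldots,c\}$ and set $b_{hj}=\one\{h\le r_j\}$. Define
\[
 \sigma_{hj}=\one\{r_j=h\}-\one\{r_j=h-1\},\qquad
 S_h=\sum_{j=1}^K\sigma_{hj}\widehat b_j.
\]
Observe that $\sum_h\sigma_{hj}=\one\{r_j=c\}-\one\{r_j=0\}$. Hence the sum of
$\sum_h\sigma_{hj}\widehat b_j$ over the copies equals the number of copies with
$r_j=c$, minus the number counted in~\eqref{eq:wrong}. The former has mean $m$, and
$\E N_j=2m$. So the sum has mean at least $0.6m-\rho-5\ge m/2$. Adding over $j$ and
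averaging over the $nc$ pairs of a copy and a row, we find a pair with
\begin{equation}
 \E S_h\ge\frac{K}{2c(c+1)}=\Omega(\ell^{14}).
 \label{eq:score}
\end{equation}

Run the experiment again with this row of this matrix replaced by zeros. Let $S_h^0$
be the resulting sum, computed with the original $\sigma_{hj}$. The other rows
determine $r_j$, except that they do not distinguish $h-1$ from $h$. Given
everything in the modified experiment, the $\sigma_{hj}$ are therefore independent
with mean zero. It follows that $\E|S_h^0|\le\sqrt{2K/(c+1)}$.

For fixed random choices, the two streams differ in a single insertion, the one
that fills cell $(h,\xi_h)$. They have a common neighbor, so their outputs are
$(2\eps,(1+e^\eps)\log^{-15}T)$-close. Integrating the tails of $|S_h|\le K$ gives
\[
 \E|S_h|\le e^{2\eps}\sqrt{2K/(c+1)}+K(1+e^\eps)\log^{-15}T=O(\ell^{13}),
\]
which contradicts~\eqref{eq:score}.
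\end{proof}

\begin{remark}[Short records and no insertion times]
\label{rem:simple}
A smaller improvement follows directly from the tools of~\cite{CDK+26}. Their
database holds a multiset $S$ of points and $c_Q$ copies of each subset query $Q$.
Move the cap in their function outside the normalization, to obtain
$\max_{Q\subseteq[T]}\min\{c_Q,\,|S\cap Q|/\sqrt{1+|S|}\}$. The algorithm of their
Theorem~2.1 estimates the two arguments of the minimum separately, so its error
remains $O(\log^5T)$. In their reduction, a query on $N$ points now needs only
$\lceil\sqrt N\rceil$ copies. The $O(N^{3/2}\log N)$ queries of their Theorem~3.2
then fit in the stream for $N=\Theta(\sqrt{T/\log T})$. Under the hypotheses of
their Theorem~3.1, the error is therefore $\Omega(N^{1/4})=\Omega((T/\log T)^{1/8})$.
\end{remark}

\section{A Matching Transformation}
\label{sec:compiler}

We show that Theorem~\ref{thm:negative} cannot be improved by changing the
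function, beyond polylogarithmic factors.

\begin{theorem}[Adding retroactivity]
\label{thm:compiler}
Let $A$ be continually $(\eps,\delta)$-DP and $(\alpha,\beta)$-accurate for a scalar
function $F$, where $\eps\le1$ and $\delta,\beta\le0.1$. For all $\rho\ge1$ and
$w\in[T]$ there is a continually $(\eps,\delta)$-DP algorithm that is
$(\rho,\beta+T^{-2})$-retroactive with window $w$ and delay $0$, and is
$\bigl(O(\alpha\lceil(w/\rho)^{1/3}\rceil\log T),\,\beta+T^{-2}\bigr)$-accurate
for $F$.
\end{theorem}

Here and in Appendix~\ref{app:track} we use the standard guarantee for Gaussian
noise~\cite{BS16}: if $\|y-y'\|_2\le r\sigma$ and $0<b<1$, then
\begin{equation}
 \mathcal N(y,\sigma^2I)\approx_{a,b}\mathcal N(y',\sigma^2I)
 \qquad\text{for }a=r^2/2+r\sqrt{2\ln(1/b)}.
 \label{eq:gauss}
\end{equation}

\begin{proof}
Let $B=\lceil(w/\rho)^{1/3}\rceil$ and $\sigma=C\alpha B\sqrt{\log T}$ for a large
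constant $C$. Run $A$. At the checkpoints $1,B+1,2B+1,\ldots$, release its answer
plus fresh $\mathcal N(0,\sigma^2)$ noise. At other times, repeat the last release.
This is postprocessing, so privacy is preserved.

\paragraph{Utility.}
Turning operation $t$ into a no-op changes the database at time $t$ to $D_{t-1}$.
Observation~\ref{obs:sens} thus gives $|F(D_t)-F(D_{t-1})|\le2\alpha$. Except with
probability $\beta+T^{-2}$, all errors are at most
$\alpha+2\alpha B+O(\sigma\sqrt{\log T})$.

\paragraph{Retroactivity.}
Take two streams that coalesce at $t_0$, and fix an accurate transcript of $A$ on
each. A window starting at or after $t_0$ depends on at most $w/B+2$ checkpoints.
The first is less than $B$ steps before the window, so the transcripts differ there
by at most $2\alpha+4\alpha B$. At the others they differ by at most $2\alpha$. The
Euclidean distance is $O(\alpha(B+\sqrt{w/B}))=O(\alpha B\sqrt\rho)$.
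By~\eqref{eq:gauss} and $\rho\ge1$, the two windows are $(\rho,T^{-2})$-close. On
each stream, the law of the transcript of $A$ is a mixture that gives weight
$1-\beta$ to a law on accurate transcripts. Averaging adds at most $\beta$ to the
additive term.
\end{proof}

\paragraph*{AI Disclosure.}
This paper, including its proofs, was produced by an AI system (Claude, Anthropic).
It has not been checked by a human referee.

\clearpage
\appendix
\section{The graph, the codewords, and the score}
\label{app:graph}

This appendix begins the proof of Lemma~\ref{lem:code}. Let $g$ be the power of two
in $[\ell M^2,2\ell M^2)$, let $R=1000M$, and let $p$ be a prime in
$[2^{20}R,2^{21}R]$.

\begin{lemma}
\label{lem:graph}
There are a finite $g$-regular graph $G$ of girth greater than $10R$ on a vertex
set $V$, a finite abelian group $U$, and maps $z:V\to\mathbb Z_M^g$ and
$\pi:V\to U^{[c]\times\F_p}$ such that:
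\begin{enumerate}[label=\textup{(G\arabic*)}]
\item For each $v$, the differences $z(v')-z(v)$ over its $g$ neighbors $v'$ are,
modulo $M$, pairwise orthogonal vectors in $\{-1,1\}^g$.
\item For each edge $e$, the set $\Lambda(e)$ of positions at which its two
codewords differ contains exactly one position of each row.
\item For each subtree with $r\le R$ edges, the union of its sets $\Lambda(e)$ has
size at least $0.9cr$.
\item If $\pi(u)$ and $\pi(v)$ differ in $k<0.9cR$ positions, then $u$ and $v$ are
joined by a path of length at most $k/(0.9c)$ along which only these positions
change.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with a finite $g$-regular bipartite graph of girth greater than $10R$, such
as the bipartite double cover of a graph from~\cite{ES63}. Split its edges into $g$
perfect matchings, and let $\sigma_1,\ldots,\sigma_g$ be the rows of a Hadamard
matrix. Define $G_0$ on the pairs $(u,z)$ of a vertex and a vector
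$z\in\mathbb Z_M^g$. For each edge $uu'$ of matching $i$, with $u$ on the left, join
$(u,z)$ to $(u',z+\sigma_i)$. This is a covering graph, so its girth exceeds $10R$,
and it satisfies (G1).

\paragraph{Labels.}
Give each edge $e$ of $G_0$ a set $\Lambda(e)$ with one independent uniform position
in each row. Consider a subtree with $1\le r\le R$ edges, and reveal its $cr$
positions one by one. Each repeats an earlier one with conditional probability at
most $R/p\le2^{-20}$. So the subtree violates (G3) with probability at most
$2^{cr}(2^{-20})^{0.1cr}=2^{-cr}$.

Assign this bad event the weight $2^{-cr/2}$. At most $g^{2r}$ subtrees with $r$
edges contain a given edge, since each is traced by a walk of length $2r$ from a
fixed endpoint. The weights of all subtrees through an edge thus sum to at most
$\sum_{r\ge1}(g^22^{-c/2})^r\le1/2$. Hence the product of $(1-\text{weight})$ over
the subtrees that share an edge with a given $r$-edge subtree is at least $2^{-r}$.
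Since $2^{-cr}\le2^{-cr/2}2^{-r}$, the asymmetric Lov\'asz local lemma gives a
labeling of $G_0$ that satisfies (G3).

\paragraph{Codewords.}
We pass to the $\mathbb Z/2$-homology cover. Let $U$ be the group of edge sets of
$G_0$ under symmetric difference, and fix a vertex $u_0$ of $G_0$. The vertices of
$G$ are the pairs $(u,\omega)$, with $u$ a vertex of $G_0$ and $\omega\in U$, such
that the set of odd-degree vertices of $\omega$ is $\{u\}\triangle\{u_0\}$. For each
edge $e=uu'$, join $(u,\omega)$ to $(u',\omega\triangle\{e\})$. Put
$z(u,\omega)=z(u)$ and
\[
 \pi(u,\omega)_{h,a}=\{e\in\omega:(h,a)\in\Lambda(e)\}.
\]
The graph $G$ covers a component of $G_0$, and subtrees with at most $R$ edges
project injectively. This gives the girth bound and (G1)--(G3).

For (G4), the codewords of $(u,\omega)$ and $(u',\omega')$ differ exactly on the
union of $\Lambda(e)$ over $e\in\omega\triangle\omega'$. By (G3) and the girth
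bound, each component of $\omega\triangle\omega'$ is a tree with fewer than $R$
edges. The set of odd-degree vertices of this forest is $\{u\}\triangle\{u'\}$, so
the forest is a single, possibly empty, path from $u$ to $u'$. Its length is at most
$k/(0.9c)$ by (G3), and its lift from $(u,\omega)$ ends at $(u',\omega')$.
\end{proof}

Let $\phi=2\pi/M$, and define $f:V\to[0,M/5]^{2g}$ by
\[
 f_{2i-1}(v)=\tfrac M{10}\bigl(1+\cos(\phi z_i(v))\bigr),\qquad
 f_{2i}(v)=\tfrac M{10}\bigl(1+\sin(\phi z_i(v))\bigr).
\]
Each coordinate changes by at most $1$ along an edge. Appendix~\ref{app:track}
constructs $\Phi$ with $\Phi(\pi(v))=f(v)$. Together with (G2), this gives locality.

\paragraph{Tracing.}
For $y\in\R^{2g}$, let $\widetilde y_i$ be the complex number whose real and
imaginary parts are $10y_{2i-1}/M-1$ and $10y_{2i}/M-1$, each clipped to $[-1,1]$.
Put $\zeta_i(v)=e^{\mathrm i\phi z_i(v)}$ and
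\[
 \Pi(y,v)=\frac1g\operatorname{Re}\sum_{i=1}^g\overline{\widetilde y_i}\,\zeta_i(v).
\]
In part (a), the real and imaginary parts of $\widetilde Y_i-\zeta_i(v)$ each have
expected magnitude at most $0.01+2\cdot0.01$. Also,
$1-\Pi(Y,v)\le\frac1g\sum_i|\widetilde Y_i-\zeta_i(v)|$. The right side has mean at
most $0.06$, so it exceeds $3/4$ with probability at most $0.08$.

For part (b), let $\psi_i=\operatorname{Im}(\overline{\widetilde y_i}\zeta_i(v))$,
so that $\|\psi\|_2^2\le2g$. If $z(v')=z(v)+\sigma$ with $\sigma\in\{-1,1\}^g$, then
\[
 \Pi(y,v')=\cos\phi\cdot\Pi(y,v)-\sin\phi\cdot\langle\sigma,\psi\rangle/g.
\]
Thus $\Pi(y,v')\ge\Pi(y,v)\ge1/4$ forces
$|\langle\sigma,\psi\rangle|\ge\frac g4\tan(\phi/2)\ge3g/(4M)$. By (G1), the sum of
$\langle\sigma,\psi\rangle^2$ over the neighbors is $g\|\psi\|_2^2\le2g^2$. So at
most $32M^2/9\le4g/\ell$ neighbors qualify.

\section{Extending the code and tracking it under erasures}
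\label{app:track}

It remains to extend $f$ from codewords to all words and to construct
$\mathsf{Track}$.

\paragraph{Roadmap.}
Section~\ref{sec:trees} associates a nested family of trees with each word that is
close to the code. Section~\ref{sec:extension} defines $\Phi$ from these trees.
Section~\ref{sec:sample} shows how to publish a tree that lies between two members
of the family. Section~\ref{sec:tracker} gives the tracker, which publishes one tree
at each scale and follows one number for each of its edges.

\subsection{Optimal trees}
\label{sec:trees}

From now on, a \emph{tree} is a nonempty connected set of at most $R$ vertices of
$G$. By the girth bound it contains no cycle, its paths are shortest paths in $G$,
and two trees with a common vertex intersect in a tree.

For a word $x$, let $B_x(W)$ be the set of positions at which $x$ differs from
$\pi(v)$ for at least one $v\in W$. It includes the erased positions. Put
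$d(x)=\min_v|B_x(\{v\})|$. We call $x$ \emph{near} if $d(x)\le4cM$, and we call a
tree $W$ \emph{admissible} for $x$ if $|B_x(W)|\le40cM$. For a weight function
$\theta:V\to[0.6c,0.8c]$, define
\[
 \val(x,\theta,W)=\sum_{v\in W}\theta(v)-|B_x(W)|,\qquad
 \OPT(x,\theta)=\max_{\text{trees }W}\val(x,\theta,W).
\]
One erasure raises $d$, and lowers $\val$ and $\OPT$, by amounts in $[0,1]$. The set
$B_x(W)$ contains $\Lambda(e)$ for every edge $e$ of $W$, so (G3) gives
\begin{equation}
 |W|\le1+\frac{|B_x(W)|}{0.9c},\qquad
 \val(x,\theta,W)\le0.8c-\frac{|B_x(W)|}9.
 \label{eq:size}
\end{equation}
In particular, admissible trees have at most $45M$ vertices. If $x$ is near, then
$\OPT(x,\theta)\ge0.6c-4cM$, so every optimal tree has $|B_x(W)|\le37cM$.

\begin{lemma}
\label{lem:lattice}
Fix a near word $x^\emptyset$ and a vertex $o$ attaining $d(x^\emptyset)$. Write
$x^S$ for the result of erasing the positions in $S$. Suppose $x^S$ and $x^{S'}$ are
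near, and let $\theta,\theta'$ be weight functions.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $W$ is admissible for $x^S$, then its distance $r$ from $o$ is at most
$49M$. Adding the shortest path from $o$ to $W$ raises $\val(x^S,\theta,W)$ by at
least $0.1cr$. In particular, every optimal tree contains $o$.
\item If the trees $W,W'$ contain $o$ and $|W\cup W'|\le R$, then
\begin{multline*}
 \val(x^S,\theta,W)+\val(x^{S'},\theta',W')\\
 \le\val(x^{S\cap S'},\min\{\theta,\theta'\},W\cap W')
   +\val(x^{S\cup S'},\max\{\theta,\theta'\},W\cup W').
\end{multline*}
The same inequality holds between the four corresponding values of $\OPT$.
\item Some optimal tree for $(x^S,\theta)$ contains all the others. If
$S\subseteq S'$ and $\theta\le\theta'$, it is contained in the largest optimal tree
for $(x^{S'},\theta')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $B(v)=B_{x^\emptyset}(\{v\})$, so that
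$B_{x^S}(W)=S\cup\bigcup_{v\in W}B(v)$.

(a) Let $u\in W$ be closest to $o$. The codewords of $u$ and $o$ differ only within
$B(u)\cup B(o)$, which has size at most $44cM$. By (G4) and the girth bound,
$r\le49M$, and each $v$ on the shortest path has $B(v)\subseteq B(u)\cup B(o)$. So
adding the path adds at most $|B(o)\setminus B(u)|$ positions to $B_{x^S}(W)$. Since
$|B(o)|\le|B(u)|$, this number is at most $\frac12|B(o)\triangle B(u)|\le cr/2$. The
$r$ new vertices have total weight at least $0.6cr$.

(b) The inequality for the weights holds vertex by vertex. For the costs, note that
$B_{x^{S\cup S'}}(W\cup W')$ is the union of $B_{x^S}(W)$ and $B_{x^{S'}}(W')$,
while $B_{x^{S\cap S'}}(W\cap W')$ lies in their intersection. To get the claim for
$\OPT$, take $W$ and $W'$ optimal and use (a).

(c) If $S\subseteq S'$, $\theta\le\theta'$, and $W,W'$ are optimal, then (b) shows
that $W\cup W'$ is optimal for $(x^{S'},\theta')$. Both claims follow.
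\end{proof}

Put $\kappa=\ell^6$ and $L=100\ell$. For $0\le i\le L+3$, let $\theta_i$ be the
constant weight $0.6c+i\kappa\le0.8c$. For near $x$, let $W_i(x)$ be the largest
optimal tree for $(x,\theta_i)$. For any word $x$ and any $Y\subseteq V$, define
\[
 m_i(x,Y)=\frac{\OPT(x,\theta_i+\kappa\one_Y)-\OPT(x,\theta_i)}{\kappa},\qquad
 n_{i+1}(x)=m_i(x,V)\qquad(0\le i\le L+2).
\]
These act as low-sensitivity substitutes for the sizes of the trees. For near $x$,
\begin{equation}
 |W_i(x)\cap Y|\le m_i(x,Y)\le|W_{i+1}(x)\cap Y|,\qquad
 |W_i(x)|\le n_{i+1}(x)\le|W_{i+1}(x)|.
 \label{eq:sandwich}
\end{equation}
For the lower bound, evaluate $W_i(x)$ under the weight $\theta_i+\kappa\one_Y$. For
the upper bound, evaluate an optimal tree for that weight under $\theta_i$; by
part (c) this tree lies in $W_{i+1}(x)$. Moreover, part (b) shows that $m_i(x,Y)$ is
nondecreasing under erasures as long as the word stays near.

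\subsection{The extension}
\label{sec:extension}

Let $s_i=1.01^i/2$. Fix a smooth function $\chi:\R\to[0,1]$ with $\chi(t)=0$ for
$t\le-1/2$ and $\chi(t)+\chi(-t)=1$. For a directed edge $e=(u,v)$, let
$\bar e=(v,u)$, and let $Y_e$ be the set of vertices closer to $v$ than to $u$. If
$e$ lies in a tree $W$, then $W\cap Y_e$ is the part of $W$ beyond $e$. For
$i\in[L]$ and a tree $W$ with root $v_0$, define
\[
 J_i(x,e)=\chi\Bigl(\frac{m_i(x,Y_e)-m_i(x,Y_{\bar e})}{s_i}\Bigr),\qquad
 \Psi_i(x,W)=f(v_0)+\sum_{e=(u,v)}J_i(x,e)\bigl(f(v)-f(u)\bigr).
\]
The sum is over the edges of $W$, directed away from $v_0$. Since
$J_i(x,e)+J_i(x,\bar e)=1$, moving the root across an edge leaves $\Psi_i(x,W)$
unchanged. Thus it does not depend on the root.

For near $x$, we interpolate between the scales by setting
\begin{gather*}
 \Gamma_i(x)=\max_{i\le j\le L+3}\clip_{[0,1]}
 \Bigl(\frac{n_j(x)-s_{j-1}}{s_j-s_{j-1}}\Bigr),\qquad
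 \Psi(x)=\sum_{i=1}^L\bigl(\Gamma_i(x)-\Gamma_{i+1}(x)\bigr)\Psi_i(x,W_i(x)),\\
 \Phi_k(x)=\Bigl(\min\bigl\{\Psi(x)_k,\ M/5+\OPT(x,\theta_0)/c\bigr\}\Bigr)_+.
\end{gather*}
We have $1\le n_j(x)\le R$, while $s_1<0.6$ and $s_L>R+1$. Hence $\Gamma_1=1$ and
$\Gamma_{L+1}=0$, and $\Psi(x)$ is a convex combination. For words that are not
near, put $\Phi(x)=0$. By~\eqref{eq:size}, $\OPT(x,\theta_0)\le0.8c-d(x)/9$, so in
fact $\Phi(x)=0$ whenever $d(x)\ge2cM$.

If $x=\pi(v)$, then Lemma~\ref{lem:lattice}(a) and (G3) show that $\{v\}$ is the
only optimal tree for every weight function. So $\Psi(x)=f(v)$ and
$\OPT(x,\theta_0)>0$, which gives $\Phi(\pi(v))=f(v)$.

\subsection{Publishing a tree}
\label{sec:sample}

We use a truncated exponential mechanism~\cite{MT07}. For $i\in[L]$, let
$\mathsf{Tree}_i(x)$ output an admissible tree $W$ with probability proportional to
$\exp(\ell^{-3}\val(x,\theta_{i+1},W))$. If no tree is admissible, it outputs a
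fixed tree.

\begin{lemma}
\label{lem:sample}
Let $\beta=T^{-200}$. If $x$ is near, then
$W_i(x)\subseteq\mathsf{Tree}_i(x)\subseteq W_{i+2}(x)$ with probability at least
$1-\beta$. If $x$ and $x'$ are near and differ by one erasure, then
$\mathsf{Tree}_i(x)\approx_{2\ell^{-3},\,2\beta}\mathsf{Tree}_i(x')$.
\end{lemma}

\begin{proof}
Call a tree \emph{good} for $x$ if it satisfies the two inclusions. A good tree has
$|B_x(W)|\le37cM$, so it is admissible for both $x$ and $x'$.

The first claim is a Peierls-type counting argument. Apply Lemma~\ref{lem:lattice}
with $x^\emptyset=x$. Given an admissible $W$, add the path to $o$, then take the
union with $W_i(x)$, and then intersect with $W_{i+2}(x)$. The result $W^*$ is good,
and all unions involved have fewer than $R$ vertices.

We claim that $\val(x,\theta_{i+1},\cdot)$ rises by at least $\kappa$ per vertex
added or removed. For the first step this is part (a). By part (b) and the
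optimality of $W_i(x)$, the second step does not lower the value under $\theta_i$.
So under $\theta_{i+1}$ it gains at least $\kappa$ per added vertex. Likewise, the
third step does not lower the value under $\theta_{i+2}$, so under $\theta_{i+1}$ it
gains at least $\kappa$ per removed vertex.

The three steps can be carried out by adding or removing one leaf at a time. If
there are $r$ such moves, then $\Prb[W]\le e^{-\ell^3r}\,\Prb[W^*]$, and $r\ge1$
unless $W$ is good. A tree allows at most $R(g+1)\le T^2$ moves, so each pair
$(W^*,r)$ arises from at most $T^{2r}$ trees $W$. The output therefore fails to be
good with probability at most $\sum_{r\ge1}(T^2e^{-\ell^3})^r\le\beta$.

For the second claim, let $Z_x$ and $Z_{x'}$ be the normalizing sums. The trees that
are good for $x'$ carry at least a $1-\beta$ fraction of $Z_{x'}$ and are admissible
for $x$. Hence $(1-\beta)Z_{x'}\le e^{\ell^{-3}}Z_x$. It follows that
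$(1-\beta)\Prb_x[W]\le e^{2\ell^{-3}}\Prb_{x'}[W]$ for every $W$ that is good for
$x$. Summing gives $\Prb_x[E]\le e^{2\ell^{-3}}\Prb_{x'}[E]+2\beta$ for every event
$E$. The other direction is symmetric.
\end{proof}

\subsection{The tracker}
\label{sec:tracker}

We use the $\mathsf{AboveThreshold}$ mechanism~\cite[Theorems~3.23 and~3.24]{DR14}.
Given a threshold and at most $T$ queries of sensitivity $\Delta$, it is
$(\eps,0)$-DP. With probability at least $1-\beta$, it neither halts at a query more
than $\gamma$ below the threshold nor passes a query more than $\gamma$ above it,
where $\gamma=O(\Delta\log(T/\beta)/\eps)$.

On an erasure sequence $(x_t)$, the mechanism $\mathsf{Track}$ performs the
following steps, in this order at each time.
\begin{enumerate}
\item Run $2L+1$ copies of $\mathsf{AboveThreshold}$ with $\eps=\ell^{-3}$. One
compares $d(x_t)$ with $3cM$ and halts at time $t^*$. For each $i\in[L]$, one
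compares $n_i(x_t)$ with $0.95s_i$ and halts at time $a_i$, and one compares
$n_{i+3}(x_t)$ with $1.05s_i$ and halts at time $b_i$. These times may be infinite.
Scale $i$ is \emph{active} during $I_i=[a_i,\min\{b_i,t^*\})$.
\item When scale $i$ becomes active, draw $\widehat W_i=\mathsf{Tree}_i(x_{a_i})$
and root it by a public rule.
\item Track the sequences
\[
 \bigl(\OPT(x_t,\theta_i)/\kappa\bigr)_{t<t^*}\quad(0\le i\le L+3),\qquad
 \bigl(\sqrt{s_i}\,J_i(x_t,e)\bigr)_{t\in I_i}\quad(e\text{ an edge of }\widehat W_i),
\]
with edges directed away from the root. For each sequence, apply the binary-tree
mechanism~\cite{DNPR10,CSS11} to its increments, counting the first value as an
increment. Add independent $\mathcal N(0,\ell^{-6})$ noise to each dyadic sum.
\item If $t\ge t^*$, output $0$. Otherwise, substitute the estimates into the
formulas of Section~\ref{sec:extension}. This gives $\widehat n_j$ and
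$\widehat\Gamma_i$, and an estimate $\widehat\Psi_i$ of $\Psi_i(x_t,\widehat W_i)$
for each active $i$. Output the estimate of $\Phi(x_t)$ obtained from
$\widehat\Psi=\sum_{i\text{ active}}
(\widehat\Gamma_i-\widehat\Gamma_{i+1})\widehat\Psi_i$ and the estimate of
$\OPT(x_t,\theta_0)$.
\end{enumerate}

The sensitivity of $d$ is at most $1$, and that of $n_i$ is at most $1/\kappa$. With
$\beta=T^{-200}$, the comparisons in Step~1 thus have errors $O(\ell^4)$ and
$O(\ell^{-2})$, respectively. Combine this with monotonicity under erasures,
\eqref{eq:sandwich}, and Lemma~\ref{lem:sample}. Except with probability $T^{-150}$,
the outputs of Steps~1 and~2 are \emph{correct} for the input, in the following
sense.
\begin{enumerate}[label=(C\arabic*)]
\item $d(x_t)\le3.5cM$ for $t<t^*$, and $d(x_t)\ge2cM$ for $t\ge t^*$.
\item If $t<t^*$ and $t\notin I_i$, then $n_i(x_t)\le0.96s_i$ or
$n_{i+3}(x_t)\ge1.04s_i$.
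\item If $t\in I_i$, then
$W_i(x_{a_i})\subseteq\widehat W_i\subseteq W_{i+2}(x_t)$, with
$|W_i(x_{a_i})|\ge0.9s_i$ and $|W_{i+2}(x_t)|\le1.1s_i$.
\end{enumerate}

\paragraph{Utility.}
Assume correctness. For $t\ge t^*$ the output $0$ is exact, so let $t<t^*$. Let $o$
be the vertex of Lemma~\ref{lem:lattice} for $x^\emptyset=x_1$.

We first show that the published tree can replace the optimal one. Let $i$ be
active. Take an edge $e$ of $W_{i+2}(x_t)$, directed away from $o$, that does not
lie in $W_i(x_{a_i})$. Then all of $W_i(x_{a_i})$ is on the near side of $e$. By
(C3) and~\eqref{eq:sandwich}, $m_i(x_t,Y_e)\le0.2s_i$ and
$m_i(x_t,Y_{\bar e})\ge0.9s_i$, so $J_i(x_t,e)=0$. Both $\widehat W_i$ and
$W_i(x_t)$ lie between $W_i(x_{a_i})$ and $W_{i+2}(x_t)$. Rooting them at $o$ gives
\[
 \Psi_i(x_t,\widehat W_i)=\Psi_i(x_t,W_i(x_t))=:\Psi_i,\qquad
 \|\Psi_i-f(o)\|_\infty\le1.1s_i.
\]

Each estimate in Step~3 has centered Gaussian error of variance $O(\ell^{-5})$, and
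different sequences have independent errors. A coordinate of
$\widehat\Psi_i-\Psi_i$ combines at most $1.1s_i$ such errors, with coefficients of
magnitude at most $1/\sqrt{s_i}$. So its variance is also $O(\ell^{-5})$. By a union
bound, except with probability $T^{-150}$, the estimates of
$\OPT(x_t,\theta_i)/\kappa$, of $n_j$, and of all coordinates of the active $\Psi_i$
have error $O(\ell^{-2})$ at all times.

It follows that $|\widehat\Gamma_i-\Gamma_i|=O(\ell^{-2}/s_i)$, that
$\widehat\Gamma_1=1$, and that $\widehat\Gamma_{L+1}=0$. Write
$\lambda_i=\Gamma_i-\Gamma_{i+1}$ and
$\widehat\lambda_i=\widehat\Gamma_i-\widehat\Gamma_{i+1}$. Since $s_{i-1}>0.99s_i$
and $s_{i+3}<1.031s_i$, (C2) gives $\lambda_i=\widehat\lambda_i=0$ for inactive $i$.
Both families are thus probability vectors on the active scales, and
\[
 \widehat\Psi-\Psi(x_t)=\sum_{i\text{ active}}
 \Bigl[\widehat\lambda_i(\widehat\Psi_i-\Psi_i)
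 +(\widehat\lambda_i-\lambda_i)\bigl(\Psi_i-f(o)\bigr)\Bigr].
\]
Each summand has $\ell_\infty$ norm $O(\ell^{-2})$. The output error is therefore
$O(L\ell^{-2})\le1$.

\paragraph{Privacy.}
Let $(x_t)$ and $(x'_t)$ be neighbors, in either order. No step uses the results of
a later-numbered step, so we may analyze Steps~1--3 as a sequential composition.
Step~1 is $(O(\ell^{-2}),0)$-DP. If its output satisfies (C1) for $(x_t)$, then
$x_t$ and $x'_t$ are both near for all $t<t^*$. In that case
Lemma~\ref{lem:sample} shows that the two laws of Step~2 are
$(O(\ell^{-2}),T^{-150})$-close. For Step~3, fix earlier outputs that are correct
for $(x_t)$.

For a real sequence $y$, let $\var(y)$ be the magnitude of its first term plus
$\sum_t|y_{t+1}-y_t|$. We claim that, for every fixed $\theta$,
\begin{equation}
 \var\Bigl(\bigl(\OPT(x'_t,\theta)-\OPT(x_t,\theta)\bigr)_{t<t^*}\Bigr)\le2.
 \label{eq:variation}
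\end{equation}
Indeed, the difference is zero until the two inputs part. From then on, up to a
fixed sign, it is the effect on $\OPT$ of erasing one fixed position from the less
erased word. This effect lies in $[-1,0]$. By Lemma~\ref{lem:lattice}(b), it is
nondecreasing as further positions are erased. This proves~\eqref{eq:variation},
and the same bound holds on every subinterval.

Now fix $i$ and an edge $e$ of $\widehat W_i$. For $t\in I_i$, let $u_t$ and
$u_t+\delta_t$ be the arguments of $\chi$ in $J_i(x_t,e)$ and $J_i(x'_t,e)$. Each is
a difference of two values of $\OPT$, divided by $\kappa s_i$. So
\eqref{eq:variation} gives $\max_t|\delta_t|\le\var(\delta)\le4/(\kappa s_i)$. The
sequences $m_i(x_t,Y_e)$ and $m_i(x_t,Y_{\bar e})$ are nondecreasing, and they lie
in $[0,1.1s_i]$ by (C3). Hence $\sum_t|u_{t+1}-u_t|\le2.2$. The function
$\chi(u+\delta)-\chi(u)$ has derivative $O(1)$ in $\delta$ and $O(|\delta|)$ in $u$.
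Consequently,
\[
 \var\Bigl(\bigl(J_i(x'_t,e)-J_i(x_t,e)\bigr)_{t\in I_i}\Bigr)
 =O\Bigl(\frac1{\kappa s_i}\Bigr).
\]

If two sequences differ by $y$, then their dyadic sums at one level of the binary
tree differ by at most $\var(y)$ in Euclidean norm. There are at most $\ell+1$
levels, and $\widehat W_i$ has at most $1.1s_i$ edges. The squared Euclidean
distance between the full vectors of dyadic sums is therefore at most
\[
 (\ell+1)\left(\frac{4(L+4)}{\kappa^2}
 +\sum_{i=1}^L1.1s_i\cdot s_i\cdot O\Bigl(\frac1{\kappa^2s_i^2}\Bigr)\right)
 =O(\ell^{-10}).
\]
By~\eqref{eq:gauss} with $\sigma=\ell^{-3}$, the two laws of Step~3 are
$(O(\ell^{-3/2}),T^{-150})$-close.

Finally, apply composition to the part of an event on which the transcript is
correct for $(x_t)$, and bound the remaining part by $T^{-150}$. Step~4 is
postprocessing. For every event $E$ we obtain
\[
 \Prb_x[E]\le e^{O(\ell^{-3/2})}\,\Prb_{x'}[E]+O(T^{-150})
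 \le e^{1/\ell}\,\Prb_{x'}[E]+T^{-102}.
\]
This proves the tracking property and completes the proof of
Lemma~\ref{lem:code}.\qed

\end{document}
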